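# Maximality results for semimonotone gradients at the Hölder exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the range of every demicontinuous expansive gradient operator on a real Hilbert space meets every closed affine subspace of finite codimension. Such an operator is onto if it is locally the sum of a 1/2-Hölder operator and a compact one. More generally, it is onto if its action on the measure of noncompactness is locally bounded by a concave modulus $\omega$ with $\int_0^1 t\,\omega(t)^{-4}dt=\infty$. It follows that ρ-semimonotone gradients with this property are maximal. The integral condition is exactly the one under which weak openness at a linear rate implies openness, for closed point-to-set operators obeying such a bound. The example showing this exactness is not a gradient, and surjectivity of arbitrary continuous expansive gradients is left open.

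**keywords:** semimonotonicity, expansive operator, Nirenberg's problem, invariance of domain, measure of noncompactness.

## 1 Introduction

We begin with the classes of operators involved. Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is open, and $B(x,r)$, $B[x,r]$ denote open and closed balls.

**Definition 1.** *Let $T:\Omega\to\mathcal P(H)$ have graph $G(T)$.*

*i) For $\rho\in(0,1)$, $T$ is ρ-semimonotone iff*
$$\langle x-y,u-v\rangle\ge-\frac\rho2\left(\|x-y\|^2+\|u-v\|^2\right),\qquad\forall (x,u),(y,v)\in G(T). \tag{1}$$
*It is maximal ρ-semimonotone iff, in addition, no larger subset of $H\times H$ satisfies (1).*

*ii) For $\nu>0$, $T$ is ν-expansive iff $\|u-v\|\ge\nu\|x-y\|$ for all $(x,u),(y,v)\in G(T)$.*

*iii) $F:\Omega\to H$ is a gradient operator iff it is the Gâteaux derivative of some $f:\Omega\to\mathbb R$ and it is demicontinuous, i.e., continuous from the norm topology to the weak topology.*

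Semimonotone operators were introduced by Gárciga Otero and Iusem [6]. Put
$$\theta(\rho)=\rho^{-1}\sqrt{1-\rho^2},\qquad \beta(\rho)=\rho^{-1}-\theta(\rho),\qquad \eta(\rho)=\rho^{-1}+\theta(\rho).$$
They proved that if $T$ is maximal ρ-semimonotone and $\lambda\in(\beta(\rho),\eta(\rho))$, then $T+\lambda I$ is onto and has a Lipschitz continuous inverse. Algorithms for a two-parameter version of the class are studied in [5].

To apply this theorem, one must know that a given operator is maximal. Every continuous monotone operator on $H$ is maximal monotone [9], but the semimonotone analogue is false. Indeed, let $S$ be the unilateral shift on $\ell^2$. Then $\eta(\rho)S$ is ρ-semimonotone [6, Proposition 7], while $\eta(\rho)S+\rho^{-1}I$ is not onto. This does not happen for the self-adjoint operators which motivate the definition in [6], because a self-adjoint operator which is bounded below is onto. We ask whether the same holds for their nonlinear counterparts. By Proposition 1 below, the question is whether an expansive gradient operator on $H$ is onto.

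For general operators, Nirenberg [11] asked whether a continuous expansive map of $H$ is onto when it maps a neighborhood of a point onto a neighborhood of its image. The answer is positive under differentiability assumptions [2, 7]. It is also positive in classes for which invariance of domain holds, such as compact or condensing perturbations of the identity [15, 12]. Counterexamples were found in $\ell^1$ by Morel and Steinlein [10], and in Hilbert space by Ives and Preiss [8].

The closest work on gradients that we know is due to Su, Zhang and Zhao [16]. They consider Lipschitz continuous expansive gradients on $\mathbb R^d$, and compute their zeros at a rate independent of $d$. This already points to surjectivity of Lipschitz continuous expansive gradients in Hilbert spaces. Their method uses Moreau envelopes of both $f$ and $-f$, whose smoothness comes from the Lipschitz assumption. Our subject is the non-Lipschitz case, for which we need the following notions.

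For a bounded set $A\subset H$, the Hausdorff measure of noncompactness $\chi(A)$ is the infimum of the numbers $R$ such that finitely many balls of radius $R$ cover $A$ (see [1]). A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$.

**Definition 2.** *Let $T:\Omega\to\mathcal P(H)$, let $\omega$ be a modulus and let $\nu>0$.*

*i) $T$ is ω-controlled iff every point of $\Omega$ is the center of an open ball $D\subset\Omega$ such that $T(D)$ is bounded and, for some $c>0$,*
$$\chi(T(A))\le c\,\omega(\chi(A)),\qquad\forall A\subset D. \tag{2}$$

*ii) $T$ is open with rate ν iff $B(u,\nu r)\subset T(B[x,r])$ whenever $(x,u)\in G(T)$ and $B[x,r]\subset\Omega$.*

*iii) $T$ is weakly open with rate ν iff the inclusion in (ii) holds with $T(B[x,r])$ replaced by its weak closure.*

We prove first that every ν-expansive gradient operator is weakly open with rate ν (Theorem 1). We then prove that an ω-controlled, weakly open operator with closed graph is open with the same rate, provided that
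$$\int_0^1\frac{t}{\omega(t)^4}\,dt=\infty \tag{3}$$
(Theorem 2). This second implication fails for every modulus which violates (3) (Proposition 4).

Together, the two theorems give invariance of domain and surjectivity for expansive gradients which are ω-controlled with $\omega$ as in (3) (Theorem 3). Thus Nirenberg's problem has a positive answer in this class, even without his assumption on the range, and semimonotone gradients in this class are maximal (Corollary 2). No convexity, convex-concave splitting or weak continuity is assumed. In contrast with the theory of condensing maps, the constant in (2) is arbitrary.

Condition (3) holds for $\omega(t)=\sqrt t$, for moduli equal to $\sqrt t\,(\log(1/t))^{1/4}$ near $0$, and whenever $\liminf_{t\to0}\omega(t)/\sqrt t<\infty$.

Informally, the exponent 1/2 arises as follows. By weak openness, a step of length $h$ moves the value of the operator a distance of order $h$ towards a target. It also creates an almost orthogonal error of size at most of order $\omega(h)$. A single short step is therefore profitable if $\omega(h)^2=o(h)$, and this reasoning breaks down at $\omega(h)=\sqrt h$. We overcome this by considering a whole tree of steps. The noncompact part of a long displacement in the tree turns out to be much smaller than its length, at most scales (Lemma 2).

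## 2 Semimonotone gradients

We first collect three elementary facts. The first one extends Lemma 1 of [6] from $\mathbb R$ to $H$.

**Proposition 1.** *$T:H\to\mathcal P(H)$ is ρ-semimonotone if and only if $T+\rho^{-1}I$ is $\theta(\rho)$-expansive. In this case, $T$ is maximal if and only if $T+\rho^{-1}I$ is onto.*

*Proof.* The first statement follows from the identity
$$\|q+\rho^{-1}p\|^2-\theta(\rho)^2\|p\|^2=\frac2\rho\left[\langle p,q\rangle+\frac\rho2\left(\|p\|^2+\|q\|^2\right)\right],$$
with $p=x-y$ and $q=u-v$. A surjective expansive operator has no proper expansive extension, so surjectivity implies maximality. The converse is [6, Corollary 2]. □

**Proposition 2.** *Let $\omega$ be a modulus.*

*i) Suppose that every point of $\Omega$ is the center of an open ball $D\subset\Omega$ on which $F=F_1+F_2$, where $\|F_1(x)-F_1(y)\|\le c\,\omega(\|x-y\|)$ for some $c>0$, and $F_2(D)$ is relatively compact. Then $F$ is ω-controlled.*

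*ii) If $T$ is ω-controlled, then so is $T+\lambda I$ for all $\lambda\in\mathbb R$.*

*Proof.* Let $A\subset D$ and $R>\chi(A)$. Then $A$ is a finite union of sets of diameter at most $2R$. Their images under $F_1$ have diameter at most $c\,\omega(2R)\le2c\,\omega(R)$. Since $\chi$ is subadditive for sums of sets and vanishes on relatively compact sets, (i) follows.

For (ii), we have $\chi((T+\lambda I)(A))\le\chi(T(A))+|\lambda|\chi(A)$. By concavity, $t/\omega(t)$ is bounded on bounded intervals. □

**Proposition 3.** *Let $F=\nabla f$ be a gradient operator. Then $G(F)$ is closed in $\Omega\times H$, and $(f\circ z)'=\langle F(z),z'\rangle$ for every $C^1$ curve $z$ in $\Omega$.*

*Proof.* Closedness follows from demicontinuity. Weakly convergent sequences are bounded, so $F$ is locally bounded and $f$ is locally Lipschitz. The chain rule holds for locally Lipschitz Gâteaux differentiable functions. □

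### 2.1 Finite dimensional projections

The gradient structure is used only in this subsection. The key observation is that if $\nabla f$ is ν-expansive, then the gradient of $x\mapsto f(x+v)-f(x)$ has norm at least $\nu\|v\|$. Such differences were used by Deville and Hájek [3] to study ranges of Gâteaux derivatives. We deform them for all $v$ in a finite dimensional ball at once, using Palais' construction of pseudo-gradient fields [14].

**Lemma 1.** *Let $O$ be an open subset of a normed space, $K\subset H$ convex, $\Phi:O\to H$ demicontinuous and $\varphi:O\to\mathbb R$ continuous. Suppose that for each $z\in O$ there exists $h\in K$ with $\langle\Phi(z),h\rangle>\varphi(z)$. Then there exists a locally Lipschitz map $V:O\to K$ with $\langle\Phi(z),V(z)\rangle>\varphi(z)$ for all $z\in O$.*

*Proof.* The sets $O_h=\{z:\langle\Phi(z),h\rangle>\varphi(z)\}$, $h\in K$, form an open cover of $O$. Take a locally finite, locally Lipschitz partition of unity $(\alpha_i)$ such that each $\alpha_i$ vanishes outside some $O_{h_i}$. Put $V=\sum_i\alpha_ih_i$. □

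**Theorem 1.** *Every ν-expansive gradient operator $F:\Omega\to H$ is weakly open with rate ν.*

*Proof.* Let $F=\nabla f$. Dividing $f$ by $\nu$, we assume that $\nu=1$. Take $B[x_0,r]\subset\Omega$ and $b\in B(F(x_0),r)$. Subtracting $\langle b,\cdot\rangle$ from $f$, we assume also that $b=0$, so that $\|F(x_0)\|<r$.

Suppose that $0$ is not in the weak closure of $F(B[x_0,r])$. Then there exist a finite dimensional subspace $E$, with orthogonal projection $\pi$, and $\varepsilon>0$ such that
$$\|\pi F(x)\|>\varepsilon,\qquad\forall x\in B[x_0,r]. \tag{4}$$
Choose $m,s$ with $\|F(x_0)\|<m<s<r$. Since $\pi F$ is continuous, there exists $t>0$ such that $s+2t<r$ and $\|\pi F\|\le m$ on $B[x_0,t]$. Define
$$K=\{v\in E:\|v\|\le t\},\qquad\Psi(x,v)=f(x+v)-f(x).$$
The mean value theorem gives
$$\Psi(x_0,v)\ge-m\|v\|,\qquad\forall v\in K. \tag{5}$$

We first make $\Psi$ negative by choosing $v$ as a function of $x$. By (4) and Lemma 1, there exists a locally Lipschitz map $W:B(x_0,r)\to E$ with $\|W\|\le1$ and $\langle F(x),W(x)\rangle<-\varepsilon$. For $x\in B[x_0,s]$, the solution of $z'=W(z)$, $z(0)=x$, exists on $[0,t]$, because its speed is at most $1$ and $s+t<r$. Put $w(x)=z(t)-x$. Then $w:B[x_0,s]\to K$ is continuous and, by Proposition 3,
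$$\Psi(x,w(x))\le-\varepsilon t,\qquad\forall x\in B[x_0,s]. \tag{6}$$

Next we make $\Psi$ almost nonnegative by choosing $x$ as a function of $v$. Let
$$O=B(x_0,r-2t)\times\{v\in E:0<\|v\|<2t\}.$$
Since $F$ is 1-expansive and $m/s<1$, Lemma 1 gives a locally Lipschitz map $V:O\to H$ with $\|V\|\le1$ and
$$\langle F(x+v)-F(x),V(x,v)\rangle>\frac ms\|v\|.$$
For $v\in K\setminus\{0\}$, let $y(\cdot,v)$ solve $y'=V(y,v)$, $y(0)=x_0$. This solution exists on $[0,s]$, is jointly continuous in $(\tau,v)$, and satisfies $\|y(\tau,v)-x_0\|\le\tau$. By (5) and Proposition 3,
$$\Psi(y(\tau,v),v)\ge m\left(\frac\tau s-1\right)\|v\|. \tag{7}$$
Fix $\delta>0$ with $m\delta<\varepsilon t$. Define $\xi:K\to B[x_0,s]$ by
$$\xi(0)=x_0,\qquad \xi(v)=y\big(s\min\{1,\|v\|/\delta\},\,v\big)\quad(v\ne0).$$
The map $\xi$ is continuous, including at $0$, because $\|\xi(v)-x_0\|\le s\|v\|/\delta$. By (7), $\Psi(\xi(v),v)\ge0$ if $\|v\|\ge\delta$, and $\Psi(\xi(v),v)\ge-m\delta$ otherwise. Hence
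$$\Psi(\xi(v),v)>-\varepsilon t,\qquad\forall v\in K. \tag{8}$$

By Brouwer's theorem, $w\circ\xi:K\to K$ has a fixed point $v$. For $x=\xi(v)$, inequalities (6) and (8) contradict each other. □

**Corollary 1.** *If $F:H\to H$ is an expansive gradient operator, then $F(H)$ meets every closed affine subspace of finite codimension.*

*Proof.* Let $F$ be ν-expansive. Write the subspace as $b+E^\perp$ with $\dim E<\infty$, and let $\pi$ be the orthogonal projection onto $E$. Choose $x_0$ and $r$ with $\|\pi(F(x_0)-b)\|<\nu r$.

Suppose that $\|\pi(F(x_k)-b)\|<2^{-k}\nu r$. By Theorem 1, the point $F(x_k)+\pi(b-F(x_k))$ lies in the weak closure of $F(B[x_k,2^{-k}r])$. So there exists $x_{k+1}\in B[x_k,2^{-k}r]$ with $\|\pi(F(x_{k+1})-b)\|<2^{-k-1}\nu r$. The sequence $(x_k)$ converges, and its limit $x$ satisfies $\pi F(x)=\pi b$. □

## 3 Surjectivity properties

We now pass from weak openness to openness. The basic estimate is a Hardy type inequality for a Lipschitz path adapted to an increasing family of projections. Its bound does not depend on the number of scales.

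**Lemma 2.** *Let $\mathcal X$ be a real vector space with a positive semidefinite symmetric bilinear form, whose seminorm is $|\cdot|$. Let $N=2^n$, and let $E_0,\dots,E_N$ be symmetric linear maps of $\mathcal X$ with $E_jE_k=E_{\min\{j,k\}}$. Suppose that $X_0,\dots,X_N\in\mathcal X$ satisfy*
$$E_kX_k=X_k\quad(0\le k\le N),\qquad |X_k-X_{k-1}|\le r/N\quad(1\le k\le N).$$
*For $0\le q\le n$, let $\mathcal D_q$ be the partition of $(0,N]$ into $2^q$ equal intervals $(j,k]$, and put*
$$Z_q=\Big(2^q\sum_{(j,k]\in\mathcal D_q}|X_k-E_jX_k|^2\Big)^{1/2}.$$
*Then $\sum_{q=0}^nZ_q^2\le7r^2$.*

*Proof.* The maps $\Delta_m=E_m-E_{m-1}$, $1\le m\le N$, are mutually orthogonal projections. For $l\ge1$, put
$$p_{m,l}=|\Delta_m(X_{m+l-1}-X_{m+l-2})|$$
if $m+l-1\le N$, and $p_{m,l}=0$ otherwise. By Bessel's inequality,
$$\sum_{m,l}p_{m,l}^2\le\sum_{i=1}^N|X_i-X_{i-1}|^2\le\frac{r^2}N. \tag{9}$$

Let $(j,k]\in\mathcal D_q$ and $L=k-j=2^{n-q}$. We have $X_k-E_jX_k=\sum_{m=j+1}^k\Delta_mX_k$. Since $\Delta_mX_{m-1}=0$, we also have $\Delta_mX_k=\sum_{i=m}^k\Delta_m(X_i-X_{i-1})$. Therefore
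$$|X_k-E_jX_k|^2\le\sum_{m=j+1}^k\Big(\sum_{l=1}^Lp_{m,l}\Big)^2\le2\sqrt L\sum_{m=j+1}^k\sum_{l=1}^L\sqrt l\;p_{m,l}^2,$$
using the Cauchy–Schwarz inequality and $\sum_{l\le L}l^{-1/2}\le2\sqrt L$. Summing over $\mathcal D_q$ and multiplying by $2^q=N/L$, we get
$$Z_q^2\le2N\sum_{m=1}^N\sum_{l=1}^L\sqrt{l/L}\;p_{m,l}^2.$$
For fixed $l$, the sum of $\sqrt{l/L}$ over all powers of two $L\ge l$ is at most $(1-2^{-1/2})^{-1}<7/2$. The result follows by summing over $q$ and using (9). □

We apply this estimate to a tree of points of the graph. Trees built from weakly convergent families are a standard tool in the asymptotic theory of Banach spaces (see, e.g., [13]).

**Lemma 3.** *Let $T:\Omega\to\mathcal P(H)$ be weakly open with rate $1$. Let $D\subset\Omega$ be an open ball such that $T(D)$ is bounded and (2) holds, with a modulus $\omega$ satisfying (3). If $(x_0,u_0)\in G(T)$, $B[x_0,r]\subset D$ and $\|b-u_0\|<r$, then $b$ belongs to the norm closure of $T(B[x_0,r])$.*

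*Proof.* Let $\delta$ be the distance from $b$ to $T(B[x_0,r])$, and suppose that $\delta>0$. Fix $n\ge1$, and put $N=2^n$ and $a=(b-u_0)/N$.

*Step 1: the tree.* Let $\mathcal J$ be the set of weak neighborhoods of $0$ in $H$. Let $\mathcal U$ be an ultrafilter on $\mathcal J$ which contains all the sets $\{J\in\mathcal J:J\subset J_0\}$, $J_0\in\mathcal J$.

Assign $(x_0,u_0)$ to the empty word. Since $\|a\|<r/N$, weak openness allows us to assign recursively a point $(x_\sigma,u_\sigma)\in G(T)$ to each word $\sigma=(J_1,\dots,J_k)$ with $k\le N$, in such a way that
$$\|x_{\sigma J}-x_\sigma\|\le r/N,\qquad u_{\sigma J}-u_\sigma-a\in J. \tag{10}$$
All the balls used in this construction lie in $B[x_0,r]$. In particular, the points $x_\sigma$ and $u_\sigma$ form bounded sets.

*Step 2: the projections.* Let $\mathcal X$ be the space of bounded maps $\mathcal J^N\to H$, with the positive semidefinite form
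$$(X,Y)=\lim_{J_1}\cdots\lim_{J_N}\langle X(J_1,\dots,J_N),Y(J_1,\dots,J_N)\rangle.$$
All limits are taken along $\mathcal U$, the one in $J_N$ first. Let $E_kX$ be obtained from $X$ by taking weak limits along $\mathcal U$ in $J_N,J_{N-1},\dots,J_{k+1}$, in this order. These limits exist because closed balls are weakly compact. We regard $E_kX$ as an element of $\mathcal X$ depending only on the first $k$ variables, and $E_N$ is the identity.

Clearly $E_jE_k=E_{\min\{j,k\}}$. If $Y$ depends only on the first $k$ variables, then $(X,Y)=(E_kX,Y)$. Hence, for all $X,Y\in\mathcal X$,
$$(X,E_kY)=(E_kX,E_kY)=(E_kX,Y),$$
so that $E_k$ is symmetric.

Define $X_k,Y_k\in\mathcal X$ by
$$X_k(J_1,\dots,J_N)=x_{(J_1,\dots,J_k)},\qquad Y_k(J_1,\dots,J_N)=u_{(J_1,\dots,J_k)}.$$
By (10), the $X_k$ satisfy the assumptions of Lemma 2, and $E_{k-1}Y_k=Y_{k-1}+a$. Thus $E_kY_N=Y_k+(N-k)a$. In particular $E_0Y_N=b$, and
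$$Y_k-E_jY_k=(E_k-E_j)Y_N\qquad(j\le k).$$
All values of $Y_N$ lie in $T(B[x_0,r])$. By orthogonality, for $0\le q\le n$,
$$\delta^2\le|Y_N-b|^2=\sum_{(j,k]\in\mathcal D_q}|Y_k-E_jY_k|^2. \tag{11}$$

*Step 3: use of (2).* We claim that
$$|Y_k-E_jY_k|\le c\,\omega(|X_k-E_jX_k|),\qquad 0\le j<k\le N. \tag{12}$$
Fix $J_1,\dots,J_j$. The iterated limit in the remaining variables is the limit along a single ultrafilter $\mathcal V$ on $\mathcal J^{N-j}$. It consists of the sets whose indicator functions have iterated limit $1$. Let $\bar x$ and $\bar u$ be the weak limits of $X_k$ and $Y_k$ along $\mathcal V$. These are the values of $E_jX_k$ and $E_jY_k$ at $(J_1,\dots,J_j)$. Put
$$\alpha=\lim_{\mathcal V}\|X_k-\bar x\|,\qquad\gamma=\lim_{\mathcal V}\|Y_k-\bar u\|.$$

For $\varepsilon>0$, the set $A=D\cap B(\bar x,\alpha+\varepsilon)$ satisfies $\chi(A)\le\alpha+\varepsilon$, and $Y_k\in T(A)$ on a set belonging to $\mathcal V$. By (2), finitely many balls of radius $R=c\,\omega(\alpha+\varepsilon)+\varepsilon$ cover $T(A)$. Since $\mathcal V$ is an ultrafilter, one of them, with center $z$ say, contains $Y_k$ on a set belonging to $\mathcal V$. Therefore
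$$\gamma^2\le\gamma^2+\|\bar u-z\|^2=\lim_{\mathcal V}\|Y_k-z\|^2\le R^2.$$
Letting $\varepsilon\to0$, we obtain $\gamma\le c\,\omega(\alpha)$. We now take the limits in $J_j,\dots,J_1$. Limits of bounded real functions along an ultrafilter commute with continuous functions, so (12) follows.

*Step 4: comparison of scales.* By monotonicity and concavity of $\omega$,
$$\omega(z)^2\le\omega(t)^2\left(1+z^2/t^2\right),\qquad z\ge0,\ t>0. \tag{13}$$
Let $Z_q$ be as in Lemma 2. It is positive, by (11) and (12). Combining (11), (12) and (13) with $t=2^{-q}Z_q$, we get
$$\delta^2\le2c^2\,2^q\,\omega(2^{-q}Z_q)^2.$$
Put $\mu=\delta^2/(2c^2)$. It follows that the equation $\omega(t_q)^2=2^{-q}\mu$ has a unique solution $t_q>0$, and that $t_q\le2^{-q}Z_q$. By Lemma 2,
$$\sum_{q=0}^n4^qt_q^2\le7r^2.$$
The numbers $t_q$ do not depend on $n$, so the whole series converges. Since $t_q$ decreases to $0$,
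$$\int_0^{t_0}\frac{t\,dt}{\omega(t)^4}\le\sum_{q\ge0}\frac{t_q^2}{2\,\omega(t_{q+1})^4}=\frac2{\mu^2}\sum_{q\ge0}4^qt_q^2<\infty.$$
This contradicts (3). □

**Theorem 2.** *Let $\omega$ be a modulus satisfying (3). Let $T:\Omega\to\mathcal P(H)$ be ω-controlled, with graph closed in $\Omega\times H$. If $T$ is weakly open with rate ν, then it is open with rate ν.*

*Proof.* Dividing $T$ by $\nu$, we assume that $\nu=1$. Take $(x_0,u_0)\in G(T)$, $B[x_0,r]\subset\Omega$ and $b\in B(u_0,r)$. Choose $\kappa\in(0,1)$ with $\|b-u_0\|<\kappa r$.

The set $G_0=G(T)\cap(B[x_0,r]\times H)$ is complete for the metric
$$d((x,u),(y,v))=\max\{\|x-y\|,\|u-v\|\}.$$
Ekeland's variational principle [4], applied to $(y,v)\mapsto\|v-b\|$, gives $(x,u)\in G_0$ such that
$$\|u-b\|+\kappa\,d((x,u),(x_0,u_0))\le\|u_0-b\|, \tag{14}$$
$$\|u-b\|\le\|v-b\|+\kappa\,d((x,u),(y,v)),\qquad\forall(y,v)\in G_0. \tag{15}$$
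By (14), $\|x-x_0\|<r$.

Suppose that $u\ne b$. Let $D$ be a ball centered at $x$ as in Definition 2(i). Take $s\in(0,\|u-b\|)$ with $B[x,s]\subset D\cap B[x_0,r]$. Fix $\kappa'\in(\kappa,1)$ and put
$$b'=u+\kappa's\,\frac{b-u}{\|b-u\|}.$$
By Lemma 3, there exist points $(y,v)\in G_0$ with $\|y-x\|\le s$ and $v$ arbitrarily close to $b'$. Passing to the limit in (15), we obtain
$$\|u-b\|\le\|u-b\|-\kappa's+\kappa s,$$
which is false. Hence $b=u\in T(B[x_0,r])$. □

We can now prove the main result.

**Theorem 3.** *Let $F:\Omega\to H$ be a ν-expansive gradient operator. Assume that $F$ is ω-controlled for some modulus $\omega$ satisfying (3). This holds, in particular, if $F$ is locally the sum of a 1/2-Hölder continuous operator and an operator with relatively compact range. Then:*

*i) $F$ is open with rate ν, and so $F(\Omega)$ is open.*

*ii) If $\Omega=H$, then $F$ is a bijection of $H$, and $F^{-1}$ is Lipschitz continuous with constant $\nu^{-1}$.*

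*Proof.* The particular case follows from Proposition 2(i) with $\omega(t)=\sqrt t$. Item (i) follows from Proposition 3 and Theorems 1 and 2. If $\Omega=H$, then (i) gives $B(F(0),\nu r)\subset F(H)$ for all $r>0$, so $F$ is onto. Injectivity and the Lipschitz bound follow from expansivity. □

The two summands in Theorem 3 need not be gradients, and no modulus of continuity is required of the compact one.

**Corollary 2.** *Let $T:H\to H$ be a ρ-semimonotone gradient operator.*

*i) For all $\lambda\in(\beta(\rho),\eta(\rho))$, the range of $T+\lambda I$ meets every closed affine subspace of finite codimension.*

*ii) If $T$ is ω-controlled for some modulus $\omega$ satisfying (3), then $T$ and $T^{-1}$ are maximal ρ-semimonotone. Hence $T+\lambda I$ and $T^{-1}+\lambda I$ are onto, with Lipschitz continuous inverses, for all $\lambda\in(\beta(\rho),\eta(\rho))$.*

*Proof.* For these values of $\lambda$, the gradient operator $T+\lambda I$ is expansive, by [6, Theorem 3]. So (i) follows from Corollary 1.

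Under the assumption of (ii), Propositions 1 and 2(ii) and Theorem 3 show that $T+\rho^{-1}I$ is onto. Thus $T$ is maximal, by Proposition 1. So is $T^{-1}$, because (1) is symmetric in the two coordinates. The last statement is the theorem of [6] recalled in Section 1. □

**Example 1.** Let $O\subset\mathbb R^d$ be bounded and open, and let $H=H_0^1(O;\mathbb R^m)$. Consider
$$f(v)=\int_O\big[W(s,\nabla v)+g(s,v)\big]\,ds.$$
Here $W$ and $g$ are measurable in $s$, of class $C^1$ in the second variable, and zero when that variable is zero. Assume that $W_\xi(\cdot,0)\in L^2$ and
$$|W_\xi(s,\xi)-W_\xi(s,\xi')|\le C\big(|\xi-\xi'|^{1/2}+|\xi-\xi'|\big),\qquad|g_y(s,y)|\le C(1+|y|).$$
The derivative of $f$ is
$$\mathcal A(v)=-\operatorname{div}W_\xi(\cdot,\nabla v)+g_y(\cdot,v)\in H^{-1}.$$
The first term is 1/2-Hölder continuous on bounded sets, because $O$ has finite measure. The second one is continuous and compact, by Rellich's theorem. By Theorem 3, a stability estimate
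$$\|v-v'\|_{H_0^1}\le C'\|\mathcal A(v)-\mathcal A(v')\|_{H^{-1}},\qquad\forall v,v'\in H,$$
implies that $\mathcal A(v)=h$ has a solution for every $h\in H^{-1}$. No convexity condition on $W$ is assumed.

We show next that condition (3) cannot be weakened in Theorem 2, even for expansive operators.

**Proposition 4.** *Let $\omega$ be a modulus for which the integral in (3) is finite, for instance $\omega(t)=t^\alpha$ with $0<\alpha<1/2$. Then there exists an expansive, ω-controlled operator $T:\ell^2\to\mathcal P(\ell^2)$ with closed graph, which is weakly open with a positive rate and has range $\{u:\|u\|\ge1\}$.*

*Proof.* For $k\ge0$, put $s_k=2^{-k}$, define $t_k$ by $\omega(t_k)^2=s_k\,\omega(1)^2$, and let $\varepsilon_k=t_k/s_k$. Concavity gives $t_{k+1}\le t_k/\sqrt2$, so that
$$\int_{t_{k+1}}^{t_k}\frac{t\,dt}{\omega(t)^4}\ge\frac{\varepsilon_k^2}{4\,\omega(1)^4}.$$
Hence $C=(\sum_k\varepsilon_k^2)^{1/2}$ is finite.

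For $u\in\ell^2$, let $d_n(u)=\sum_{i\ge n}u_i^2$. We will use the fact that the sum of $u_n^2$ over all $n$ with $d_n(u)\le R$ is at most $R$. For $s\in(0,1]$, define $Q_s:\ell^2\to\ell^2$ by
$$(Q_su)_n=s^{-1/2}\,u_n\min\{d_n(u),s\}.$$
We need three properties of these maps.

First, $Q_s$ is Lipschitz continuous with constant $3$. Let $h=\|u-v\|$. Since $\sqrt{d_n}$ is nonexpansive, the numbers $\min\{d_n(u),s\}$ and $\min\{d_n(v),s\}$ differ by at most $2\sqrt s\,h$. They are equal unless $\sqrt{d_n(u)}\le\sqrt s+h$. Thus
$$\|Q_su-Q_sv\|\le\sqrt s\,h+2h(\sqrt s+h).$$
Subdividing the segment $[u,v]$ gives the constant $3\sqrt s\le3$.

Second, let $(e_n)$ be the canonical basis. If $v_n=0$ for all $n\ge M$, and $w\ge0$, then
$$\|Q_s(v+we_M)-Q_sv\|\le2w^2. \tag{16}$$
Indeed, a coordinate $n<M$ changes by at most $s^{-1/2}w^2|v_n|$, and only if $d_n(v)<s$. These changes have total norm at most $w^2$. The coordinate $M$ changes by $s^{-1/2}w\min\{w^2,s\}\le w^2$.

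Third, since $u_n^2=d_n(u)-d_{n+1}(u)$,
$$d_m(Q_su)\ge\frac1s\int_0^{d_m(u)}\min\{t,s\}^2\,dt. \tag{17}$$
For bounded $B\subset\ell^2$ one has $\chi(B)^2=\lim_m\sup_{u\in B}d_m(u)$ (see [1]). So (17) yields
$$\chi(B)^2\ge s\quad\Longrightarrow\quad\chi(Q_sB)\ge s/\sqrt3. \tag{18}$$

Now let $P(u)=(\varepsilon_kQ_{s_k}u)_{k\ge0}$. This map takes values in a countable Hilbert sum of copies of $\ell^2$, which we identify with $\ell^2$. It is Lipschitz continuous with constant $3C$. Define
$$T(x)=\{u:\|u\|\ge1,\ P(u)=x\}.$$
Then $T$ is expansive, has closed graph, and has the stated range. It maps bounded sets to bounded sets, by (17) with $m=1$ and $s=1$.

To check (2), let $D$ be a ball, $A\subset D$ and $B=T(A)$. We may assume that $\chi(B)>0$. Let $k\ge0$ be the least integer with $s_k\le\chi(B)^2$. Then $\chi(B)\le c'\sqrt{s_k}$, where $c'=\max\{\sqrt2,\chi(T(D))\}$. Since $P(B)\subset A$, (18) gives $\chi(A)\ge t_k/\sqrt3$. By concavity,
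$$\omega(\chi(A))\ge\frac{\omega(t_k)}{\sqrt3}=\omega(1)\sqrt{\frac{s_k}3}\ge\frac{\omega(1)}{\sqrt3\,c'}\,\chi(B).$$
Thus $T$ is ω-controlled.

Finally, take $(x,u)\in G(T)$, $r>0$ and a finitely supported $v\in B(u,r/(7C))$. Put $w=\max\{1-\|v\|^2,0\}^{1/2}$. Since $\|u\|\ge1$, we have $w^2\le2\|v-u\|$. For large $M$, $\|v+we_M\|\ge1$ and, by (16),
$$\|P(v+we_M)-x\|\le2Cw^2+3C\|v-u\|\le7C\|v-u\|<r.$$
As $M\to\infty$, $v+we_M$ converges weakly to $v$. So $v$ lies in the weak closure of $T(B[x,r])$. Finitely supported vectors are dense, and hence $T$ is weakly open with rate $1/(7C)$. □

**Remark 1.** *The operator in Proposition 4 is not a gradient operator on $\ell^2$. It shows that (3) is the exact condition for Theorem 2, but not that (3) is necessary in Theorem 3. We do not know whether every continuous expansive gradient operator on $H$ is onto, even if it is Hölder continuous with an exponent smaller than 1/2. Theorem 1 and Corollary 1 apply to all such operators. Proposition 4 shows that a proof of their surjectivity would have to use more than weak openness, expansivity, closedness of the graph and the bound (2).*
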